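# Duality of orthogonal polynomials on an infinite set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the duality of orthogonal polynomials from finite sets to discrete subsets of the real line, for positive weights with finite moments. We determine the form the dual weight must have and give a necessary and sufficient condition for the two systems to form a basis together. The codimension of their span is computed exactly on lacunary sets, and to within 2 on all sets.

## Introduction

Let $X$ consist of $M+1$ real points, let $A(z)=\prod_{x\in X}(z-x)$, and let $u,v$ be positive weights with $uv=1/A'^2$. Borodin [B] proved that their orthonormal polynomials satisfy $P_i\sqrt u=\pm\epsilon\,Q_{M-i}\sqrt v$ on $X$, where $\epsilon=\operatorname{sgn}A'$; see also de Boor and Saff [dBS]. Equivalently, the first $m$ functions $P_i\sqrt u$ and the first $n$ functions $\epsilon Q_j\sqrt v$ form an orthonormal basis whenever $m+n=|X|$. This formulation makes sense on an infinite discrete set, with $m=n=\infty$, if the weights have finite moments. We determine when it is true.

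The main theorem is in §1. The polynomial $A$ must be replaced by an entire function of zero exponential type. Orthogonality then persists, but completeness can fail, and the failure is measured by factorizations of $A$.

In §2 we complete the proof by coupling two orthogonal polynomial ensembles. We also decide when the holes of one infinite ensemble form another.

In §3 we show that on a lacunary set the duality holds if both weights of a dual pair are log-concave in $\log|x|$. Without this assumption every codimension occurs. For exponential weights on $\{j^\alpha\}$, $\alpha>2$, we find the sharp slowly varying bound on perturbations that always preserve the duality.

The finite duality is used in [BKMM], and has an algebraic counterpart in several variables [LSV]. On infinite sets, the instances I know are explicit families, such as the $q$-Meixner and dual big $q$-Jacobi polynomials [AAK], [AK], [OS]. The closest general result is the criterion of Borichev and Sodin [BS] for the completeness of *one* system of polynomials in terms of divisors of $A$. Condition (3) below is modelled on it. Three devices in the proof also come from elsewhere: a Volterra rank one perturbation as in [BY], the multiplication of two Cauchy transforms as in [BBB], and localization of zeros in the spirit of [ABB].

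## 1. Duality

Let $X\subset\mathbb R$ have no finite accumulation points. After a translation, $0\notin X$. We call $X$ *lacunary* if there is $\delta>0$ such that $|x-y|\ge\delta|x|$ for all distinct $x,y\in X$. A *weight* is a positive function $u$ on $X$ with $\sum|x|^ku(x)<\infty$ for all $k\ge0$.

Let $P_i,Q_j$ be the orthonormal polynomials of two weights $u,v$, and let $\epsilon:X\to\{\pm1\}$. For infinite $X$ put $m=n=\infty$. For finite $X$ fix $m,n\ge1$ with $m+n\le|X|$. We study the system
$$
\{P_i\sqrt u\}_{0\le i<m}\ \cup\ \{\epsilon Q_j\sqrt v\}_{0\le j<n}\tag{1}
$$
in $\ell^2(X)$. Denote the closed spans of its two halves by $U$ and $V$, and put $W=(U+V)^\perp$, $d=\dim W$.

Let $\mathcal E$ be the class of nonzero entire functions of zero exponential type that are real on $\mathbb R$. The duality relation between the weights is
$$
\epsilon(x)\sqrt{u(x)v(x)}=\frac1{A'(x)},\quad x\in X,\tag{2}
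$$
where $A\in\mathcal E$ has simple zeros and its zero set is $X$.

Call a factorization $A=FGH$ in $\mathcal E$ *admissible* if $F$ has at least $m$ zeros, $G$ has at least $n$ zeros, and
$$
\sum_{F(x)=0}\frac1{x^2u(x)F'(x)^2}<\infty,\qquad
\sum_{G(x)=0}\frac1{x^2v(x)G'(x)^2}<\infty.\tag{3}
$$
Let $\kappa$ be the supremum of the number of zeros of $H$ over admissible factorizations, with $\kappa=0$ if there are none.

For a summable function $c$ on $X$ write $C[c](z)=\sum_x c(x)/(z-x)$. Call $F,G\in\mathcal E$ an *interlacing pair* if they have at least $m$ and $n$ zeros respectively, $F\sqrt u$ and $G\sqrt v$ lie in $\ell^2(X)$, and $FG/A=C[c]$ for a summable $c\ge0$. The zeros of $FG$ are then real and weakly interlace with $X$.

**Theorem 1.** *(a) If (1) is an orthonormal basis, then (2) holds for some $A$.*

*Conversely, assume (2). Then the following hold.*

*(b) The system (1) is orthonormal, and $\kappa\le d\le\kappa+2$.*

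*(c) If $d<\infty$, then $W$ has an orthonormal basis*
$$
f_i=F_i\sqrt u=\epsilon\,G_i\sqrt v,\qquad i=1,\dots,d,
$$
*where each $(F_i,G_i)$ is an interlacing pair. The system (1) is a basis if and only if $\kappa<\infty$ and there is no interlacing pair.*

*(d) If $X$ is lacunary, then $d=\kappa$.*

I do not know whether the constant 2 in (b) can be lowered.

*Proof.* First let $|X|=M+1<\infty$. The functions on $X$ that annihilate all polynomials of degree less than $M$ are the multiples of $1/\prod_{y\ne x}(x-y)$. This gives (a) and orthonormality, and then $d=|X|-m-n=\kappa$. Comparing the bases with $m+n=|X|$ for consecutive $m$ gives Borodin's relation $P_i\sqrt u=\pm\epsilon Q_{M-i}\sqrt v$. By Lagrange interpolation, the pairs $(P_i,\pm Q_{M-i})$ with $m\le i\le M-n$ are interlacing. Every interlacing pair has $\deg FG=M$, so (c) follows.

For the rest of the paper $X$ is infinite. We use the bilinear pairing $\langle f,g\rangle=\sum f(x)g(x)$. A function *decays rapidly* if its value at $iy$ is $o(|y|^{-k})$ as $y\to\pm\infty$, for every $k$. The following facts are standard [Le].

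- An entire quotient of functions of zero type has zero type.
- A function of zero type that is $O(|z|^k)$ on a line is a polynomial of degree at most $k$.
- Up to a monomial factor, $F\in\mathcal E$ equals $\lim_{r\to\infty}\prod_{0<|\zeta|<r}(1-z/\zeta)$, taken over its zeros, and $\sum_{\zeta\neq0}|\zeta|^{-2}<\infty$. Hence, if the zeros are real, $|F(t+iy)|$ is nondecreasing in $|y|$. If they are also infinite in number, $1/F$ decays rapidly.

*Step 1: proof of (a).* Put $\sigma=\epsilon\sqrt{uv}$. Its moments converge absolutely and vanish. Suppose that $C[\sigma]$ has a zero of order $k\ge1$ at $\zeta\notin X$. Then $\sum\sigma(x)(x-\zeta)^{-j}=0$ for all integers $j\le k$. Since $U$ and $V$ are the annihilators of each other, their complexifications contain $\sqrt u\,(x-\zeta)^{-k}$ and $\epsilon\sqrt v\,(x-\zeta)^{-1}$ respectively. Pairing these vectors shows that the zero has order greater than $k$, a contradiction. Thus $A=1/C[\sigma]$ is entire and real, its zeros are the points of $X$, and $1/A'=\sigma$ there.

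It remains to show that $A$ has zero type. By Krein's theorem [Le, Lecture 16], an entire function whose reciprocal is $C[\sigma]$, with real poles and summable $\sigma$, belongs to the Cartwright class. So $A$ has finite type $\tau$, and $\log|A(iy)|=\tau y+o(y)$ as $y\to+\infty$. Put $\hat\sigma(\xi)=\sum\sigma(x)e^{-i\xi x}$. Then
$$
\frac1{A(iy)}=-i\int_0^\infty e^{-y\xi}\hat\sigma(\xi)\,d\xi .
$$
If $\tau>0$, this Laplace transform decays exponentially, so $\hat\sigma$ vanishes to the right of $0$ on some interval. Since $\sigma$ is real and nonzero, there is a largest interval $(-\tau_0,\tau_0)$, with $0<\tau_0<\infty$, on which $\hat\sigma=0$. At a point $\xi$ of this interval all derivatives of $\hat\sigma$ vanish, so $e^{-i\xi x}\sqrt u\in U$ and $e^{-i\xi x}\epsilon\sqrt v\in V$. Pairing gives $\hat\sigma(2\xi)=0$, contrary to the choice of $\tau_0$. Hence $\tau=0$.

*Step 2: orthogonality.* Assume (2) from now on. The maximum principle gives $|A(z)/(z-x)|\le\max_{|w-z|\le2}|A(w)|$ for $x\in X$. Therefore $A\,C[c]$ is entire of zero type for every summable $c$, and
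$$
|A(z)\,C[c](z)|\le\|c\|_{\ell^1}\max_{|w-z|\le2}|A(w)|.\tag{4}
$$
For $h\in\ell^2(X)$ define
$$
F_h=A\,C[h\epsilon\sqrt v],\qquad G_h=A\,C[h\sqrt u].
$$
By (2), $h=F_h\sqrt u=\epsilon G_h\sqrt v$ on $X$. We claim:

$(*)$ *If $F\in\mathcal E$, $a=F\sqrt u\in\ell^2$, and $F/A$ decays rapidly, then $a\perp V$ and $F_a=F$. If $G\in\mathcal E$, $b=\epsilon G\sqrt v\in\ell^2$, and $G/A$ decays rapidly, then $b\perp U$ and $G_b=G$.*

Indeed, for a polynomial $Q$ the function $FQ/A'=a\,\epsilon Q\sqrt v$ is summable. The difference $FQ/A-C[FQ/A']$ is entire of zero type and tends to $0$ along the imaginary axis, so it vanishes. Taking $Q=1$ gives $F_a=F$. Multiplying by $z=iy$ and letting $y\to\infty$ gives $\langle a,\epsilon Q\sqrt v\rangle=0$. The second assertion is symmetric.

Applying $(*)$ to polynomials $F$, we get $U\perp V$. Thus $V^\perp=U\oplus W$ and $U^\perp=V\oplus W$.

*Step 3: the bounds in (b).* Let $A=FGH$ be admissible, and let $Y,Z,L$ be the zero sets of $F,G,H$. For $p\in L$ put
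$$
a_p=\frac{FH}{z-p}\,\sqrt u,\qquad b_p=\epsilon\,\frac{GH}{z-p}\,\sqrt v,\tag{5}
$$
where the entire functions are restricted to $X$. These vectors have supports $Z\cup\{p\}$ and $Y\cup\{p\}$. For $x\in Z$ we have $a_p(x)^2=1/\big((x-p)^2v(x)G'(x)^2\big)$, so $a_p\in\ell^2$. Likewise $b_p\in\ell^2$.

Since $1/G$ and $1/F$ decay rapidly, $(*)$ gives $a_p\perp V$ and $b_p\perp U$. Hence $\langle a_p,b_{p'}\rangle$ depends only on the projections of the two vectors to $W$. It is nonzero exactly when $p=p'$, so $d\ge|L|$. This proves $d\ge\kappa$.

The bound $d\le\kappa+2$ is Proposition 3 below. Its proof uses only Step 2.

*Step 4: proof of (c).* For $z\in\mathbb C$ define
$$
(S_zh)(x)=\epsilon(x)\sqrt{v(x)}\,\frac{G_h(x)-G_h(z)}{x-z}
=\frac{h(x)-G_h(z)\epsilon(x)\sqrt{v(x)}}{x-z}.
$$
By (4), this is an entire function of $z$ with values in the bounded operators on $\ell^2(X)$. Its value at zero is
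$$
Sh=\frac hx+A(0)\Big\langle h,\frac{\sqrt u}x\Big\rangle\frac{\epsilon\sqrt v}x.\tag{6}
$$
The identities $1/A=C[1/A']$ and $zC[c/x](z)=C[c](z)-C[c](0)$ give
$$
G_{Sh}(z)=\frac{G_h(z)-G_h(0)}z .
$$
Consequently $S_z=\sum_{j\ge0}z^jS^{j+1}$, and $\|S^j\|^{1/j}\to0$. Pairing $S_zb$ with $a$, we obtain for all $a,b\in\ell^2$
$$
\frac{F_a(z)G_b(z)}{A(z)}=C[ab](z)+\sum_{j\ge0}z^j\langle S^{j+1}b,a\rangle.\tag{7}
$$

For $h=\epsilon Q\sqrt v$ with $Q$ a polynomial, $G_h=Q$. Hence $SV\subset V$. By (6), passing to $S^*$ interchanges $\sqrt u$ and $\epsilon\sqrt v$. So $S^*U\subset U$, that is, $SU^\perp\subset U^\perp$. Thus $S$ induces an operator $S_W$ of spectral radius zero on $U^\perp/V\cong W$.

If $d<\infty$, then $S_W$ is nilpotent. Choose a real orthonormal basis of $W$ with $Sf_i\in V+\operatorname{span}(f_1,\dots,f_{i-1})$. For $a=b=f_i$ the series in (7) vanishes, so $F_{f_i}G_{f_i}/A=C[f_i^2]$. Neither factor is a polynomial, because $f_i\notin U\cup V$. So both have infinitely many zeros, and they form an interlacing pair.

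Conversely, let $(F,G)$ be an interlacing pair. Then $F/A=C[c]/G$ and $G/A=C[c]/F$ decay rapidly. By $(*)$, $F\sqrt u\perp V$ and $\epsilon G\sqrt v\perp U$. The pairing of these vectors is $\sum FG/A'=\sum c>0$, so $d\ge1$. Together with (b), this proves (c).

*Step 5: proof of (d).* By (b), it suffices to prove $\kappa\ge d$ when $1\le d<\infty$.

For $f,g\in\ker S_W$, formula (7) gives $C[fg]^2=C[f^2]\,C[g^2]$. Letting $z=iy\to\infty$ yields $\langle f,g\rangle^2=\|f\|^2\|g\|^2$. So the kernel is spanned by $f_1$, and $S_W$ is a single Jordan block.

Put $a=f_1$, and let $b$ be the multiple of $S^{d-1}f_d$ with $\langle a,b\rangle=1$. Then $Sb\in V$, and $x^{d-1}b\in\ell^2$ by (6). The functions $F=F_a$ and $G=G_b$ are not polynomials, since $a\notin U$ and $b\notin V$. By (7),
$$
FG=A\,C[c],\qquad c=ab\in\ell^1,\qquad \sum c=1.
$$

The discs $D_x=\{|z-x|<\delta|x|/3\}$ have disjoint closures, and $|z/(z-y)|\le1+3/\delta$ for $z\notin D_y$. By dominated convergence, $zC[c](z)\to1$ as $z\to\infty$ outside all the discs. For the same reason,
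$$
z(z-x)C[c](z)=zc(x)+(z-x)(1+o(1)),\qquad z\in\overline{D_x},
$$
uniformly as $|x|\to\infty$. By Rouché's theorem, for large $|x|$ the function $FG$ has exactly one zero $\zeta_x$ in $D_x$, and $\zeta_x-x=O(|xc(x)|)$. It has only finitely many other zeros.

Divide the large points $x\in X$ into two infinite sets $Y_0,Z_0$, according as $\zeta_x$ is a zero of $F$ or of $G$. For $Y\subset X$ write $A_Y=\prod_{y\in Y}(1-z/y)$. Uniformly in $z\notin D_y$,
$$
\frac{1-z/\zeta_y}{1-z/y}=1+O(|c(y)|).
$$
Hence $|F(z)|\asymp|z|^i|A_{Y_0}(z)|$ for large $z$ outside the discs centred in $Y_0$, where $i$ is the number of remaining zeros of $F$. Similarly $|G(z)|\asymp|z|^j|A_{Z_0}(z)|$. Since $FG\sim A/z$ on the imaginary axis, $X\setminus(Y_0\cup Z_0)$ has $i+j+1$ points.

Add $i$ of these points to $Y_0$ and $j$ others to $Z_0$. We obtain a partition $X=Y\sqcup Z\sqcup\{p\}$, and $A=\mathrm{const}\cdot(z-p)A_YA_Z$. For large $x\in Y$, relation (2) gives
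$$
\frac1{x^2u(x)A_Y'(x)^2}\asymp v(x)A_Z(x)^2\asymp v(x)G(x)^2=b(x)^2.
$$
Likewise $1/(x^2vA_Z'^2)\asymp a^2$ at large points of $Z$. Because $x^{d-1}b\in\ell^2$, both sums in (3) still converge after $d-1$ points are removed from $Y$. The resulting admissible factorization shows that $\kappa\ge d$. $\square$

## 2. Probabilistic interpretation

For a closed subspace $T\subset\ell^2(X)$, let $K_T$ be the matrix of the orthogonal projection onto $T$. Let $\mathbf P^T$ be the law of the random subset of $X$ whose correlation functions are the principal minors of $K_T$. We use two known facts.

- The complement of a set with law $\mathbf P^T$ has law $\mathbf P^{T^\perp}$. This is Kerov's complementation principle; see [B, Proposition 4].
- If $T\subset T'$, then sets with laws $\mathbf P^T$ and $\mathbf P^{T'}$ can be coupled so that the first is contained in the second. This is Lyons's domination theorem [Ly, §§6–7], combined with Strassen's theorem.

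The $N$-point orthogonal polynomial ensemble is the measure
$$
\mathcal P_u^{(N)}\{y_1,\dots,y_N\}=\mathrm{const}\prod_{i<j}(y_i-y_j)^2\prod_iu(y_i).
$$
As is well known, it equals $\mathbf P^{U_N}$, where $U_N$ is spanned by $P_i\sqrt u$, $i<N$. As $N\to\infty$ it converges weakly to $\mathcal P_u^{(\infty)}=\mathbf P^U$. Define $V_N\subset V$ in the same way, and put $U_\infty=U$, $V_\infty=V$. The signs $\epsilon$ do not affect principal minors, so $\mathcal P_v^{(N)}=\mathbf P^{V_N}$.

**Proposition 2.** *Assume (2), and let $N\le\infty$. There are disjoint random sets $Y,Z$ with laws $\mathcal P_u^{(N)},\mathcal P_v^{(N)}$. They satisfy $\operatorname{Prob}(x\notin Y\cup Z)\ge K_W(x,x)$. For $N=\infty$, the expected number of points outside $Y\cup Z$ is $d$.*

*Proof.* Apply the two facts to the inclusion $U_N\subset V_N^\perp$. The probability in question is $1-K_{U_N}(x,x)-K_{V_N}(x,x)$. This is at least $K_W(x,x)$, with equality for $N=\infty$. Finally, $\operatorname{tr}K_W=d$. $\square$

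The next proof turns $Y$ and $Z$ into the zero sets of two factors of $A$.

**Proposition 3.** *If (2) holds, then $d\le\kappa+2$.*

*Proof.* Let $k$ be an integer with $3\le k\le d$. We show that $\kappa\ge k-2$. Choose a finite set $E\subset X$ with $\sum_{x\in E}K_W(x,x)=k-1+\eta$, where $\eta>0$. For every finite $N$, the sets of Proposition 2 leave at least $k$ points of $E$ uncovered with probability at least $\eta/|E|$.

Let $\pi_Y(z)=\prod_{y\in Y}(z-y)$. Moving a particle from $x\in Y$ to $p\notin Y$ multiplies the probability of $Y$ by
$$
R_Y(x,p)=\frac{u(p)\,\pi_Y(p)^2}{u(x)\,\pi_Y'(x)^2(x-p)^2}.
$$
For fixed $x,p$ this move is injective. Hence $R_Y(x,p)\mathbf 1_{x\in Y,\,p\notin Y}$ has expectation at most 1, and
$$
\Theta_u(Y)=\sum_{p\in E\setminus Y}\ \sum_{x\in Y}\frac{R_Y(x,p)}{x^2}
$$
has expectation at most $|E|\sum_Xx^{-2}<\infty$. The same holds for $\Theta_v(Z)$.

By Markov's inequality, for each $N$ there are disjoint $N$-point sets $Y_N,Z_N$ that leave $k$ points of $E$ uncovered and have $\Theta_u(Y_N),\Theta_v(Z_N)$ bounded independently of $N$. Pass to a subsequence along which these $k$ points form a fixed set $L$, and the indicators of $Y_N,Z_N$ converge pointwise to those of sets $Y_*,Z_*$. Then $Y_*,Z_*,L$ are disjoint.

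Fix $p\in L$ and put $\Phi_N=\pi_{Y_N}/\pi_{Y_N}(p)$. Then $1/\Phi_N=C[r_N]$, where $r_N=1/\Phi_N'$ on $Y_N$ and $r_N=0$ elsewhere. The bound on $\Theta_u$ gives
$$
\sum_x\frac{r_N(x)^2}{x^4u(x)}\le\mathrm{const}.\tag{8}
$$
In particular $|r_N|\le\mathrm{const}\cdot x^2\sqrt u$. This majorant has finite moments, by the Cauchy–Schwarz inequality and $\sum x^{-2}<\infty$. Along a further subsequence, $r_N\to r$ in $\ell^1$, with convergence of all moments.

By (4), $A/\Phi_N$ converges locally uniformly to $B=A\,C[r]$. We have $B'(p)=A'(p)\ne0$, so $B\in\mathcal E$. By Hurwitz's theorem, the zeros of $B$ are simple and form the set $X\setminus Y_*$. Therefore $F=A/B\in\mathcal E$ has zero set $Y_*$, and $1/F=C[r]$.

The moments of $r_N$ of order at most $N-2$ vanish, so all moments of $r$ vanish. As $r\ne0$, its support $Y_*$ is infinite. By (8) and Fatou's lemma,
$$
\sum_{x\in Y_*}\frac1{x^4u(x)F'(x)^2}<\infty.
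$$
Construct $G$ from $Z_*$ in the same way. For distinct $p_1,p_2\in L$, the functions $(z-p_1)F$ and $(z-p_2)G$ satisfy (3). The remaining factor of $A$ vanishes at the other $k-2$ points of $L$. $\square$

This completes the proof of Theorem 1. We can now extend the particle–hole correspondence of [B, §2] and prove its converse.

**Theorem 4.** *Let $u,v$ be weights on an infinite set $X$. The holes of $\mathcal P_u^{(\infty)}$ have law $\mathcal P_v^{(\infty)}$ if and only if (2) holds for some $\epsilon$ and $A$, with $\kappa<\infty$ and no interlacing pair. For lacunary $X$, the last two conditions can be replaced by $\kappa=0$.*

*Proof.* The holes have kernel $I-K_U$. Two symmetric kernels have the same principal minors if and only if they are conjugate by a diagonal matrix of signs [St, Theorem 1.5]. So the laws agree exactly when $I-K_U=K_V$ for some $\epsilon$, that is, when (1) is an orthonormal basis. Apply Theorem 1. $\square$

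## 3. Examples

### 3.1. Lacunary sets

**Proposition 5.** *Let $X$ be infinite and lacunary, and assume (2). Suppose that $u\le e^{-2\varphi(\log|x|)}$ and $v\le e^{-2\psi(\log|x|)}$, where $\varphi,\psi:\mathbb R\to\mathbb R$ are convex. Suppose also that, for some $\beta\ge0$, $c_0>0$ and infinitely many $x\in X$,*
$$
u(x)v(x)\ge c_0|x|^{-2\beta}e^{-2(\varphi+\psi)(\log|x|)}.
$$
*Then $d<\beta+1$. In particular, (1) is an orthonormal basis if $-\log u$ and $-\log v$ differ by bounded terms from convex functions of $\log|x|$.*

*Proof.* For $Y\subset X$ put $N_Y(s)=\sum_{y\in Y}(s-\log|y|)_+$. For $x\in Y$,
$$
|xA_Y'(x)|=e^{N_Y(\log|x|)}\prod_{y\in Y\setminus\{x\}}|1-t_y|\asymp e^{N_Y(\log|x|)}.\tag{9}
$$
Here $t_y$ is whichever of $x/y$, $y/x$ has modulus at most 1. Lacunarity gives $|1-t_y|\ge\delta$ and a uniform bound on $\sum|t_y|$, which justifies the last comparison.

Take an admissible factorization with zero sets $Y,Z,L$. By (3) and (9), $N_Y-\varphi\to+\infty$ along the points $\log|y|$, $y\in Y$. Between consecutive such points this function is concave. Hence $N_Y(s)-\varphi(s)\to+\infty$ as $s\to+\infty$ through all real values. The same holds for $N_Z-\psi$.

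By (2), (9) and the hypothesis, $N_X\le\varphi+\psi+(\beta+1)s+O(1)$ along a sequence $s\to\infty$. Since $N_L=N_X-N_Y-N_Z$, we get $N_L(s)-(\beta+1)s\to-\infty$ along that sequence. Thus $|L|<\beta+1$, and Theorem 1(d) applies. $\square$

Take $X=\{q^{-j}:j\ge0\}$ with $0<q<1$. Then $A(z)=(z;q)_\infty$ and
$$
|A'(q^{-j})|=q^{-j(j-1)/2}(q;q)_j(q;q)_\infty .
$$
Consider the $q$-Meixner weight
$$
u(q^{-j})=\frac{(bq;q)_j\,c^jq^{j(j-1)/2}}{(q;q)_j(-bcq;q)_j},\qquad c>0,\quad -\frac1{cq}<b<\frac1q .
$$
Its dual is a constant multiple of the same weight with parameters $(-bc,1/c)$. Proposition 5 recovers the completeness of the two systems, known from [AAK], without using formulas for the polynomials.

On the same set every codimension occurs. For an integer $k\ge1$ take
$$
u(q^{-j})=\begin{cases}q^{j(j+1)/2},&j\text{ even},\\ q^{j(j+1)/2+(2k-1)j},&j\text{ odd},\end{cases}
$$
and define $v,\epsilon$ by (2). Let $Y$ consist of the points with even $j$, and $Z$ of all but $k$ of the points with odd $j$. By (9), the terms of both sums in (3) are comparable to $q^{j/2}$, so $d\ge k$. Proposition 5, with quadratic $\varphi,\psi$ and $\beta=k-\frac12$, gives $d=k$. Replacing $(2k-1)j$ by $j^{3/2}$ makes this factorization admissible for every $k$, so that $d=\infty$.

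### 3.2. Power lattices

Call a function $\omega\ge1$ on $(0,\infty)$ *slow* if it is nondecreasing and $\omega(2r)/\omega(r)\to1$ as $r\to\infty$.

**Proposition 6.** *Let $X\subset(0,\infty)$ be infinite, with $\sum x^{-1/2}<\infty$. Suppose that $|x-y|\ge c_0x^\gamma$ for distinct points, where $c_0>0$ and $0\le\gamma<1$, and assume (2). Let $M_1,M_2$ be even entire functions with nonnegative Taylor coefficients, and let $\omega$ be slow. Suppose that $uM_1$ and $vM_2$ are $O(\omega)$ on $X$, and that*
$$
|A(t+it^\gamma)|^2=O\big(t^{2\gamma}M_1(t)M_2(t)\big),\qquad t\to+\infty .
$$
*If $\int^\infty dr/(r\omega(r))=\infty$, then $d=0$.*

*Proof.* For $j\ge0$ put $h_j=2^{j\gamma}$, $\omega_j=\omega(2^j)$, and $I_j=[2^j,2^{j+1}]+ih_j$. We first show that
$$
\sum_j\frac1{\omega_j}\int_{I_j}\Big|\frac{F_aG_b}A\Big|\,|dz|<\infty\qquad\text{for all }a\perp V,\ b\perp U.\tag{10}
$$

Write $M_1(t)=\sum\mu_kt^{2k}$, and consider the vector-valued function $\mathbf c(x)=b(x)\sqrt{u(x)}\,(\sqrt{\mu_k}\,x^k)_{k\ge0}$. It satisfies $\|\mathbf c(x)\|^2=O(\omega(x)b(x)^2)$. Since $b\perp U$, we have $z^kC[b\sqrt u]=C[x^kb\sqrt u]$, whence
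$$
M_1(|z|)\,|C[b\sqrt u](z)|^2=\|C[\mathbf c](z)\|^2 .
$$
Let $X_l=X\cap[2^l,2^{l+1})$ for $l\ge1$, and $X_0=X\cap(0,2)$. Let $\mathbf c_l$ be the restriction of $\mathbf c$ to $X_l$, and put $s_l^2=\sum_{X_l}b^2$. We claim that
$$
\Big(h_j\int_{I_j}\|C[\mathbf c_l]\|^2|dz|\Big)^{1/2}\le\mathrm{const}\cdot2^{-(1-\gamma)|l-j|/2}\sqrt{\omega_l}\,s_l .
$$
For $|l-j|\ge2$ this follows from the Cauchy–Schwarz inequality, because $|X_l|=O(2^{l(1-\gamma)})$ and $|z-x|\ge2^{\max(l,j)-1}$. For $|l-j|\le1$, extend the integral to the line $\mathbb R+ih_j$. By Plancherel's theorem it becomes
$$
2\pi\int_0^\infty e^{-2h_j\xi}\,\Big\|\sum_x\mathbf c_l(x)e^{-i\xi x}\Big\|^2d\xi .
$$
For frequencies separated by $\Delta$ and any interval $J$, one has $\int_J|\sum c_xe^{-i\xi x}|^2d\xi\le(|J|+2\pi/\Delta)\sum|c_x|^2$ [MV]. Applying this on intervals of length $1/h_j$, with $\Delta$ comparable to $h_j$, proves the claim.

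As $\omega$ is slow, $\omega_l/\omega_j=O(2^{(1-\gamma)|l-j|/2})$. Summing over $l$ and using Young's convolution inequality, we get
$$
\sum_j\frac{h_j}{\omega_j}\int_{I_j}M_1(|z|)\,|C[b\sqrt u]|^2|dz|<\infty .
$$
The same holds for $M_2$ and $C[a\epsilon\sqrt v]$. On $I_j$ we have $|A(z)|^2=O(h_j^2M_1(|z|)M_2(|z|))$, since $|A(t+iy)|$ increases with $y\ge0$. As $F_aG_b/A=A\,C[a\epsilon\sqrt v]\,C[b\sqrt u]$, the Cauchy–Schwarz inequality gives (10).

Now apply (10) to the vectors (5). For them $F_aG_b/A=H/(z-p)^2$. Since $|H(t)|\le|H(t+ih_j)|$, we obtain $\int_{2^j}^{2^{j+1}}|H(t)|\,dt=O(4^j\omega_j)$. So a primitive $H_1$ of $H$ is $O(t^{5/2})$ as $t\to+\infty$. The function $H_1(z^2)$ has zero type, because $\sum x^{-1/2}<\infty$. It is therefore a polynomial of degree at most 5. Thus $\kappa\le1$, and $d<\infty$.

Suppose that $d\ge1$. Step 4 provides a unit vector $f\in W$ with $F_fG_f/A=C[f^2]$. Take a smooth nonzero function $0\le\chi\le1$ supported in $(1,2)$, and put $\Psi(\zeta)=\int\chi(s)(s-\zeta)^{-1}ds$. This function is bounded off the real axis. Its real part has a positive lower bound on $\{|\operatorname{Re}\zeta|\le\frac12,\ |\operatorname{Im}\zeta|\le1\}$. We have
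$$
\int\chi(2^{-j}t)\,C[f^2](t+ih_j)\,dt=\sum_xf(x)^2\,\Psi\big(2^{-j}(x-ih_j)\big),
$$
and the terms with $x>2^{j-1}$ contribute $o(1)$. Hence $\int_{I_j}|C[f^2]|\,|dz|$ is bounded away from zero for large $j$. By (10), $\sum1/\omega_j<\infty$, contrary to the hypothesis on $\omega$. $\square$

**Theorem 7.** *Let $X=\{j^\alpha:j\ge1\}$. If $0<\alpha\le2$, then (1) is not an orthonormal basis for any weights and signs.*

*If $\alpha>2$, put $A(z)=\prod_j(1-z/j^\alpha)$ and $\lambda=\pi\cot(\pi/\alpha)$, and let $\omega$ be slow. Consider the weights*
$$
u(j^\alpha)=\tau_j\,j^\beta e^{-2\theta\lambda j},\qquad \beta\in\mathbb R,\quad0<\theta<1,\quad\frac1{\omega(j)}\le\tau_j\le\omega(j),
$$
*with $v,\epsilon$ defined by (2). The system (1) is an orthonormal basis for all these weights if and only if $\sum_j1/(j\omega(j))=\infty$.*

*Proof.* For $\alpha\le1$ no function of $\mathcal E$ has zero set $X$, since the product diverges. For $\alpha>1$, define $A$ and $\lambda$ by the same formulas. We need the classical estimate
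$$
|A(w^\alpha)|\asymp|\sin\pi w|\,|w|^{-\alpha/2}e^{\lambda\operatorname{Re}w},\qquad|\operatorname{Im}w|\le1,\quad\operatorname{Re}w\to+\infty.\tag{11}
$$
To verify it, write
$$
1-s^{-\alpha}=(1-s^{-2})(1+s^{-2})^{\alpha/2-1}e^{g(s)}.
$$
The function $g$ is analytic in the sector $|\arg s|\le\pi/(2\alpha)$. With $\rho=\min(\alpha,2)$, it is $O(|s|^\rho)$ at zero and $O(|s|^{-\rho})$ at infinity. Its variation along rays in a smaller sector is uniformly bounded, so $\sum_jg(j/w)=w\int_0^\infty g+O(1)$. Now substitute $s=j/w$ and use the products for $\sin$ and $\sinh$. The coefficient of $\operatorname{Re}w$ in the exponent is $\pi(\alpha/2-1)+\int_0^\infty g=\int_0^\infty\log|1-s^{-\alpha}|\,ds=\lambda$. This proves (11), and therefore
$$
|A'(j^\alpha)|\asymp j^{1-3\alpha/2}e^{\lambda j}.\tag{12}
$$
For $1<\alpha\le2$ the right side tends to zero, whereas (2) requires $\sum1/|A'|<\infty$. The first assertion now follows from Theorem 1(a).

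Let $\alpha>2$. By (12), $v$ has finite moments. For real $\nu$, the Mittag-Leffler asymptotics give
$$
\sum_{k\ge k_0}\frac{s^{2\alpha k}}{\Gamma(2\alpha k+\nu)}\asymp s^{1-\nu}e^s,\qquad s\to+\infty,
$$
where $k_0\ge0$ is large enough to make all terms positive. Taking $s$ proportional to $t^{1/\alpha}$, we obtain even power series with nonnegative coefficients such that
$$
M_1(t)\asymp t^{-\beta/\alpha}e^{2\theta\lambda t^{1/\alpha}},\qquad
M_2(t)\asymp t^{(\beta+2)/\alpha-3}e^{2(1-\theta)\lambda t^{1/\alpha}}.
$$
Put $\gamma=1-1/\alpha$, so that $(t+it^\gamma)^{1/\alpha}=t^{1/\alpha}+i/\alpha+o(1)$. By (11) and (12), the estimates required in Proposition 6 hold with the slow function $\omega(r^{1/\alpha})$. Hence divergence of $\sum1/(j\omega(j))$ implies $d=0$.

Suppose instead that the series converges. Take $\beta=\alpha-1$, $\theta=\frac12$, and $\tau_j=\omega(j)^{(-1)^j}$. Put $F(z)=A(2^{-\alpha}z)$, $H(z)=z-1$, and $G=A/(FH)$. At $x=j^\alpha$, formulas (11) and (12) give
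$$
\frac1{x^2uF'^2}\asymp\frac1{j\tau_j}\quad(j\text{ even}),\qquad
\frac1{x^2vG'^2}\asymp uF^2\asymp\frac{\tau_j}j\quad(j\ge3\text{ odd}).
$$
Both sums in (3) converge, so $d\ge\kappa\ge1$. $\square$

For instance, let $\alpha>2$ and $s\ge0$. The duality holds for the weight
$$
u(j^\alpha)=j^{\alpha-1}e^{-\lambda j}\big(\log(j+e)\big)^{(-1)^js}
$$
exactly when $s\le1$.

## References

[AAK] M. N. Atakishiyev, N. M. Atakishiyev, A. U. Klimyk, *Big $q$-Laguerre and $q$-Meixner polynomials and representations of the algebra $U_q(su(1,1))$*, arXiv:math/0306201.

[ABB] E. Abakumov, A. Baranov, Yu. Belov, *Localization of zeros for Cauchy transforms*, arXiv:1312.6706.

[AK] N. M. Atakishiyev, A. U. Klimyk, *Duality of $q$-polynomials, orthogonal on countable sets of points*, Electron. Trans. Numer. Anal. **24** (2006), 108–180.

[B] A. Borodin, *Duality of orthogonal polynomials on a finite set*, arXiv:math/0101125.

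[BBB] A. Baranov, Yu. Belov, A. Borichev, *Hereditary completeness for systems of exponentials and reproducing kernels*, arXiv:1112.5551.

[BKMM] J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin, P. D. Miller, *Uniform asymptotics for polynomials orthogonal with respect to a general class of discrete weights and universality results for associated ensembles*, arXiv:math/0310278.

[BS] A. Borichev, M. Sodin, *The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line*, J. Anal. Math. **76** (1998), 219–264.

[BY] A. D. Baranov, D. V. Yakubovich, *One-dimensional perturbations of unbounded selfadjoint operators with empty spectrum*, arXiv:1304.5800.

[dBS] C. de Boor, E. B. Saff, *Finite sequences of orthogonal polynomials connected by a Jacobi matrix*, Linear Algebra Appl. **75** (1986), 43–55.

[Le] B. Ya. Levin, *Lectures on entire functions*, Amer. Math. Soc., 1996.

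[LSV] H. H. López, I. Soprunov, R. H. Villarreal, *The dual of an evaluation code*, arXiv:2012.10016.

[Ly] R. Lyons, *Determinantal probability measures*, Publ. Math. IHÉS **98** (2003), 167–212.

[MV] H. L. Montgomery, R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2) **8** (1974), 73–82.

[OS] S. Odake, R. Sasaki, *Orthogonal polynomials from Hermitian matrices II*, arXiv:1604.00714.

[St] M. Stevens, *Equivalent symmetric kernels of determinantal point processes*, arXiv:1905.08162.
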